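\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\kw}[1]{\texttt{#1}}
\newcommand{\ite}[3]{\kw{if}\ #1\ \kw{then}\ #2\ \kw{else}\ #3}
\newcommand{\type}{\mathrm{type}}
\newcommand{\red}[1]{\xrightarrow{\;#1\;}}
\newcommand{\Ch}{\mathsf{Ch}}
\newcommand{\Rep}{\mathsf{Rep}}
\newcommand{\Dip}{\mathsf{Dip}}
\newcommand{\Back}{\mathsf{Back}}
\newcommand{\Wrap}{\mathsf{Wrap}}
\newcommand{\Pad}{\mathsf{Pad}}
\newcommand{\Tun}{\mathsf{Tun}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}

\title{Fixed-Point Alternation on Control Flow Graphs with Visible Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Control flow graphs of structured programs have DAG-width at most three. We ask whether the $\mu$-calculus needs alternating fixed points on these graphs when every loop entry, loop exit and jump is labeled as such, and formulas can tell the two branches of a test apart. The answer depends on one edge per loop. If every loop has an edge from its entry to its exit, as a \kw{while} loop does, then least fixed points alone express every $\mu$-calculus property, and even every bisimulation-invariant property of monadic second-order logic. If we allow unconditional loops with \kw{break} and \kw{continue}, which lack this edge, then the alternation hierarchy is strict at every level, and the full $\mu$-calculus misses some bisimulation-invariant monadic second-order properties.
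\end{abstract}

\section{Introduction}

Many algorithms for checking a $\mu$-calculus formula on the control-flow graph of a program depend on two parameters: the width of the graph, and the number of alternations between least and greatest fixed points in the formula. For structured (goto-free) programs the first is small. Thorup~\cite{thorup} bounded their treewidth, and Obdr\v{z}\'alek~\cite{obdrzalek} applied this to model checking. Biedl, Fischmeister and Kumar~\cite{bfk} showed that their DAG-width is at most 3. Combined with~\cite{fs}, this solves parity games with $d$ priorities on $n$-vertex control-flow graphs in $O(n^2(d+1)^{11})$ time.

This line of work takes the second parameter as given, but the structure of programs might limit it as well. The decomposition in~\cite{bfk} is read off from the loop entries, the loop exits and the backward edges. A model checker has this information and can offer it to the formula as atomic propositions. \emph{Can every formula then be rewritten, once for all programs, so that its alternation depth is bounded by a constant?} This is a question about expressive power, so it does not depend on the complexity of parity games.

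On arbitrary graphs the alternation hierarchy is strict~\cite{bradfield,lenzi,arnold}. Strictness passes to finite graphs by the finite model property, but that step gives no control over their shape. On the other hand, the hierarchy collapses on finite acyclic graphs~\cite{mateescu}. Gutierrez, Klaedtke and Lange~\cite{gkl} showed that it collapses to the alternation-free fragment on graphs with bounded feedback vertex sets and on nested words. D'Agostino and Lenzi~\cite{dl} proved a collapse to the second level when the strongly connected components have bounded size, and also studied low levels of the hierarchy on graphs of treewidth 1 and 2. Control-flow graphs can have large feedback vertex sets and large components, so these results do not answer our question.

A related test of expressive power is the theorem of Janin and Walukiewicz~\cite{jw}, which identifies the $\mu$-calculus with the bisimulation-invariant part of monadic second-order logic (MSO). It was proved for some classes of finite graphs by Blumensath and Wolf~\cite{bw}, and for the class of all finite graphs by Colcombet, Doumane and Kuperberg~\cite{cdk}. Such a theorem need not pass to a subclass.

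\paragraph{Contribution}
We work with control-flow graphs in which every vertex is labeled by its kind of statement and the two edges leaving a test have different names. The answer turns on the edge from the entry of a loop to its exit, which we call the \emph{bypass}. This is the edge that is reversed in the construction of~\cite{bfk}. A \kw{while} loop has it, and an unconditional loop such as \kw{for(;;)} does not.

If every loop has a bypass, then the hierarchy collapses to its first level and the Janin--Walukiewicz theorem holds (Theorem~\ref{thm:collapse}). This is the easy half. Our main result is that once unconditional loops are allowed, the hierarchy is strict at every level (Theorem~\ref{thm:strict}). The Janin--Walukiewicz theorem then fails too (Lemma~\ref{lem:jw}).

The lower bound must make an automaton confuse a loop with a long unrolled copy of it. There are two obstacles. Tests are binary and their edges are named, so the automaton can inspect each branch separately. Moreover, backward edges are labeled, and a loop has one where its unrolled copy does not. We deal with these in turn. The diagonal argument adapts an idea of Arnold~\cite{arnold}, and the unrolled programs imitate the counters of Jurdzi\'nski~\cite{jurdzinski}. Padding with idempotent patterns to make an automaton lose track of nesting is familiar from tree-walking automata~\cite{bc}.

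\paragraph{Outline}
Section~\ref{sec:prelims} fixes the graphs and the automata, and Section~\ref{sec:collapse} proves the collapse. Section~\ref{sec:skeleton} proves a lower bound for simplified programs whose loops are invisible. Section~\ref{sec:hiding} extends it to visible loops, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Control-Flow Graphs}

Let $a$ range over a finite set of names. Programs are given by the grammar
\begin{align*}
P ::={}& \varepsilon \mid a \mid P;P \mid \ite{a}{P}{P} \mid \kw{while}\ a\ \{P\} \mid \kw{loop}\,\{P\}\\
&\mid \kw{break} \mid \kw{continue} \mid \kw{return}.
\end{align*}
Here $\varepsilon$ is the empty program, and $\kw{loop}\,\{P\}$ repeats $P$ unconditionally. The last three statements are the \emph{jumps}. A \kw{break} or \kw{continue} refers to the innermost loop around it. It is \emph{free} in a part of the program that does not contain this loop. Every loop body ends with an implicit \kw{continue}.

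\begin{definition}
The \emph{control-flow graph} $G(P)$ has a vertex for each atomic statement, \kw{if}-test and jump, two vertices $L^{\it entry}$ and $L^{\it exit}$ for each loop $L$, and a vertex \kw{stop}. Its edges follow the flow of control. In particular:
\begin{itemize}
\item $L^{\it entry}$ leads to the body of $L$, and $L^{\it exit}$ leads to whatever follows $L$.
\item \kw{continue} leads to $L^{\it entry}$, \kw{break} to $L^{\it exit}$, and \kw{return} to \kw{stop}.
\item If $L$ is a \kw{while} loop, there is also the \emph{bypass} $(L^{\it entry},L^{\it exit})$.
\end{itemize}
The \emph{completed} graph $G^+(P)$ is defined in the same way, except that every loop has a bypass. Both graphs are rooted at the first vertex executed, called \kw{start}, and contain only the vertices reachable from it.
\end{definition}

Each vertex is labeled with its name, if it has one, and its kind (atomic, \kw{if}, \kw{while}-entry, \kw{loop}-entry, exit, \kw{break}, \kw{continue}, \kw{return} or \kw{stop}). The two edges leaving a branching vertex are named \emph{true} and \emph{false}. The backward edges are exactly those leaving \kw{continue} vertices, so the labels reveal them. Both $G^+(P)$ and its subgraph $G(P)$ have DAG-width at most 3~\cite{bfk}.

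\subsection{Automata and Alternation}

An \emph{automaton} $\cA$ has a finite set $Q$ of states, an initial state $q_0$, and a priority function $\Omega:Q\to J$, where $J$ is a finite interval of integers. For every state $q$ and label $a$ it has a positive Boolean formula $\delta(q,a)$. The atoms of this formula are pairs $(i,q')$, where $i$ names an edge leaving a vertex with label $a$.

Acceptance is defined by a game. At a vertex with label $a$ in state $q$, player Even resolves the disjunctions of $\delta(q,a)$ and player Odd the conjunctions. Even wins at the constant true and Odd at the constant false. At an atom $(i,q')$ the play follows edge $i$ and goes on in state $q'$. Even wins an infinite play if the largest priority seen infinitely often is even. The automaton accepts if Even wins from the root in state $q_0$. This depends only on the unfolding of the graph into a tree.

Let $\Sigma_d$ and $\Pi_d$ be the levels of the alternation hierarchy of the $\mu$-calculus, with modalities for each edge name. Thus $\Sigma_1$ uses only least and $\Pi_1$ only greatest fixed points. We use the following standard facts.
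\begin{itemize}
\item For $d\ge1$, a property is definable in $\Sigma_d$ (in $\Pi_d$) if and only if it is recognized by an automaton with $|J|=d$ and $\max J$ odd (even)~\cite{an,wilke}.
\item Every $\mu$-calculus property is MSO-definable and bisimulation-invariant~\cite{jw}.
\item From every position of a parity game, one player has a positional winning strategy~\cite{ej}.
\end{itemize}

\subsection{Summaries}

Fix an automaton $\cA$. The \emph{type} of a tree $t$, written $\type(t)$, is the set of states from which Even wins at the root of $t$. A \emph{fragment} is a labeled tree, possibly infinite, that may have two special kinds of leaves: \emph{holes}, and \emph{terminals}, each of which carries a set $T\subseteq Q$. The next notion is a version of the strategy profiles of~\cite{obdrzalek,fs}.

\begin{definition}[Summary]
Let $F$ be a fragment, $q\in Q$ and $R\subseteq Q\times J$. Even \emph{enforces} $R$ from $q$ if she has a strategy, from the root in state $q$, under which every play does one of the following:
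\begin{enumerate}
\item It is won by her without meeting a hole or a terminal.
\item It arrives at a terminal $T$ in a state that belongs to $T$.
\item It arrives at a hole with an \emph{outcome} $(q',j)\in R$. Here $q'$ is the state on arrival and $j$ is the largest priority seen earlier, or $\min J$ if there is none.
\end{enumerate}
The \emph{summary} of $F$ is the set of all such pairs $(q,R)$.
\end{definition}

Let $FF'$ be the result of putting $F'$ into every hole of $F$. The three lemmas below are routine and are proved in Appendix~\ref{app:summaries}.

\begin{lemma}
\label{lem:compose}
The summary of $FF'$ depends only on the summaries of $F$ and $F'$. The summary of a fragment does not change if disjoint subtrees are replaced by fragments with the same summaries.
\end{lemma}

So the summaries form a finite semigroup. We always write $k$ for a positive integer such that $\sigma^k$ is idempotent for every summary $\sigma$.

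For trees $t$ and $t'$, we write $t\red{\sigma}t'$ if $t$ can be cut down to a fragment with summary $\sigma$. \emph{Cutting} means replacing some copies of $t'$ by holes, and some other subtrees by terminals that carry their types. These relations compose by multiplying summaries. A tree of type $T$ has the same summary as the terminal $T$. Hence $\sigma$ and $\type(t')$ determine $\type(t)$, and we write $\type(t)=\sigma(\type(t'))$.

\begin{lemma}
\label{lem:transfer}
Fix a cut that witnesses $t\red{\sigma}t'$, and a state $q$.
\begin{enumerate}
\item[(a)] Given a winning strategy for Even on $t$ from $q$, let $R$ be the set of outcomes of the plays that follow it. Then $(q,R)\in\sigma$.
\item[(b)] Given a winning strategy for Odd on $t$ from $q$, and any $(q,R)\in\sigma$, some play that follows the strategy has an outcome in $R$.
\end{enumerate}
In both cases, after a play with outcome $(q',j)$, the rest of the strategy wins on $t'$ from $q'$.
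\end{lemma}

\begin{lemma}
\label{lem:absorb}
Every nonempty semigroup of summaries contains an idempotent $e$ such that $e(xe)^k=e$ for all of its elements $x$.
\end{lemma}

\section{Control Flow Graphs with Bypass Edges}
\label{sec:collapse}

With bypass edges, an automaton can reach every vertex without ever following a jump. We use this to bring $G^+(P)$ into a normal form.
\begin{enumerate}
\item Delete all edges that leave jumps. The resulting graph $D$ is acyclic, because its edges lead forward in the program text. (The DAG of~\cite{bfk} also drops the backward and \kw{break} edges.)
\item Unfold $D$ from \kw{start} into a finite tree $U$.
\item For each \kw{continue} or \kw{break} leaf of $U$, find the nearest ancestor $x$ that is a loop entry and from which the path to the leaf goes into the body. Add an edge from the leaf to $x$, or to the end of the bypass of $x$, respectively.
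\item Merge the \kw{stop} leaves, and join the \kw{return} leaves to \kw{stop}, creating this vertex if necessary. Call the result $\widehat U$.
\end{enumerate}

\begin{lemma}
\label{lem:normal}
The graph $\widehat U$ is bisimilar to $G^+(P)$, and it equals $G^+(P')$ for some program $P'$.
\end{lemma}
\begin{proof}
A path of $D$ can enter a loop body only from the loop entry, and it can never leave that body. So the loops around a vertex are exactly those whose bodies the path has entered, in order of nesting. The node $x$ in step 3 is therefore a copy of the entry of the loop to which the jump refers. It follows that mapping each node to the vertex that it copies preserves labels and named edges, and so is a bisimulation.

To obtain $P'$, read $U$ as a syntax tree. An atomic node $a$ above a subtree $P_0$ stands for $a;P_0$, and a test stands for a conditional. An entry with body $P_1$, whose bypass leads to an exit above $P_0$, stands for the loop with body $P_1$ followed by $P_0$. Jumps stand for themselves. A \kw{stop} leaf lies outside all bodies and stands for $\varepsilon$. \qed
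\end{proof}

Now let $\psi$ be an MSO sentence that takes equal values on bisimilar completed graphs. By Lemma~\ref{lem:normal}, it holds in $G^+(P)$ if and only if it holds in $\widehat U$. Steps 3 and 4 form an MSO transduction. Preimages of MSO-definable sets under such transductions are MSO-definable~\cite{ce}, and MSO-definable sets of finite trees are recognized by nondeterministic top-down tree automata~\cite{tw}. So some such automaton decides from $U$ whether $\psi$ holds.

We run this automaton directly on $G^+(P)$. Even picks its transitions, Odd picks the edges, and the play ends at the first jump or at \kw{stop}. All plays are finite since $D$ is acyclic. We may thus give all states priority 1, or all states priority 2. This proves the following.

\begin{theorem}
\label{thm:collapse}
On the completed control-flow graphs $G^+(P)$, every MSO property that is bisimulation-invariant within this class is definable in $\Sigma_1$, and also in $\Pi_1$. In particular, this holds for every $\mu$-calculus property.
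\end{theorem}

If all loops of $P$ are \kw{while} loops, then $G^+(P)=G(P)$, and $P'$ again has only \kw{while} loops. So the theorem also holds for the ordinary control-flow graphs of such programs. In general, a formula can be made to ignore the added edges, so each formula about $G(P)$ can be rewritten as a $\Sigma_1$ formula about $G^+(P)$. The added edges cannot be omitted from the statement about MSO.

\begin{lemma}
\label{lem:jw}
On the graphs $G(P)$, the property that \kw{start} lies on a cycle is MSO-definable and bisimulation-invariant, but not definable in the $\mu$-calculus.
\end{lemma}
\begin{proof}
It is clearly MSO-definable. Along a path from \kw{start}, count $+1$ for each entry that does not directly follow a \kw{continue}, and $-1$ for each exit. This count is the nesting depth. The property holds if and only if \kw{start} is an entry and some path meets a \kw{continue} at depth 1 before the depth drops to 0. This depends only on label sequences, which bisimulation preserves.

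Given an automaton, take its $k$. Put $Z_0=\varepsilon$ and $Z_{i+1}=\kw{loop}\,\{Z_i;\kw{break}\}$. The program $\kw{loop}\,\{Z_{k-1}\}$ has the property, and loses it when enclosed in $k$ further unconditional loops. The two unfoldings are single paths of the form $o^kw$ and $o^{2k}w$, where $o$ is the label of an entry. Since $o^k$ and $o^{2k}$ have the same summary, the automaton accepts both or neither. \qed
\end{proof}

\section{Parity Games on Skeletons}
\label{sec:skeleton}

Fix $d\ge1$. A \emph{skeleton} is built from $\varepsilon$, the atomic statements $1,\dots,d$, the final statements \kw{win} and \kw{lose}, and \kw{break}. The constructs are sequencing, conditionals with test $E$ or $O$, and unconditional loops whose body begins with a test. A skeleton is \emph{closed} if it has no free \kw{break} and control cannot run off its end.

The graph of a closed skeleton $P$ has vertices only for atomic statements, tests and final statements, and the final statements are sinks. Thus loops and jumps leave no trace in its unfolding, which we denote by $t(P)$.

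A closed skeleton is a parity game. Even resolves the tests $E$ and Odd the tests $O$. Even wins at \kw{win} and loses at \kw{lose}. The statement $p$ has priority $p$, and tests have priority 1.

Throughout this section, suppose for a contradiction that an automaton $\cA$ with $J=\{2,\dots,d+1\}$ accepts $t(P)$ exactly for the closed skeletons $P$ won by Even. Types and summaries refer to $\cA$.

\subsection{Hiding Who Makes a Choice}

Let $\cT_E$ be the set of types of closed skeletons won by Odd, and let $\cT_O$ be the set of types of those won by Even. For each type in each set, fix one such skeleton. We call it a \emph{decoy} and denote it by its type. A player who branches into a decoy from $\cT_X$ at a test $X$ therefore loses.

For $X\in\{E,O\}$, the \emph{$X$-chain} with options $P_1\cdots P_r$ is
\[
\ite{X}{P_1}{\cdots\ \ite{X}{P_r}{T_0}},
\]
where $T_0\in\cT_X$ is a fixed decoy. Apply Lemma~\ref{lem:absorb} to the semigroup generated by the summaries of the fragments $\ite{X}{T}{\square}$, where $T\in\cT_X$ and $\square$ is a hole. Write its idempotent as a product of generators, and let $u$ be the corresponding word of decoys. Define:
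\begin{itemize}
\item $C_X[P]$ is the $X$-chain with options $u(Pu)^k$.
\item $D_X[P,P']$ is the $X$-chain with options $u(Pu)^k(P'u)^k$.
\end{itemize}
For $T\in\cT_X$, a run of options $u(Tu)^k$ has the same summary as the run $u$. So Lemma~\ref{lem:compose} shows that
\begin{equation}
\label{eq:chain}
D_X[\square,T],\quad D_X[T,\square]\quad\text{and}\quad C_X[\square]\quad\text{have the same summary.}
\end{equation}
We now define a choice made by Odd and a choice made by Even:
\[
\Ch^+[P,P']=C_E\bigl[D_O[P,P']\bigr],\qquad
\Ch^-[P,P']=D_E\bigl[C_O[P],C_O[P']\bigr].
\]
Let $h$ be the summary of $C_E[C_O[\square]]$. Call Even the \emph{owner} of the sign $+$, and Odd the owner of the sign $-$.

\begin{lemma}
\label{lem:choice}
If the owner of the sign $s$ wins the closed skeletons $P$ and $P'$, then $t(\Ch^s[P,P'])\red{h}t(P)$ and $t(\Ch^s[P,P'])\red{h}t(P')$.
\end{lemma}
\begin{proof}
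We prove the first relation, as the second is symmetric. Cut the copies of $P$ to holes and the decoys to terminals. If $s=+$, cut the copies of $P'$ to terminals. Their type is in $\cT_O$, so (\ref{eq:chain}) applies to $D_O$. If $s=-$, cut the copies of $C_O[P']$ to terminals. Odd wins this skeleton by moving to $P'$, so its type is in $\cT_E$ and (\ref{eq:chain}) applies to $D_E$. Either way the summary is $h$. \qed
\end{proof}

\subsection{Loops and Their Unrollings}

Fix a sign $s$. For $1\le p\le d$, let $N_p=\infty$ if the parity of $p$ favors the owner of $s$, and let $N_p=|Q|+1$ otherwise. We define \emph{blocks} $\Rep_p^n$ for $n\le N_p$ by induction on $p$ and $n$:
\begin{align*}
B_p&=p;\Rep_1^{N_1};\dots;\Rep_{p-1}^{N_{p-1}},\\
\Rep_p^0&=\varepsilon,\qquad \Rep_p^n=\Ch^s[B_p;\Rep_p^{n-1},\ \varepsilon]\quad(0<n<\infty),\\
\Rep_p^\infty&=\kw{loop}\,\{\Ch^s[B_p,\ \kw{break}]\}.
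\end{align*}
A \emph{configuration} is a finite sequence of blocks and atomic statements, followed by \kw{win} if $s=+$ and by \kw{lose} if $s=-$.

\begin{lemma}
\label{lem:owner}
The owner of $s$ wins every configuration.
\end{lemma}
\begin{proof}
In each of the owner's own chains, the owner takes an option that is not a decoy. If the opponent enters a decoy, the owner wins there. The owner also wins if the play reaches the end of the configuration. Otherwise the play stays forever in one block $\Rep_p^n$, and we choose this block with $p$ minimal. Then $p$ is executed infinitely often and is the largest such priority. This forces $n=\infty$, so the parity of $p$ favors the owner. \qed
\end{proof}

Let $Z$ be a configuration and $n\ge1$. With the convention $\infty-1=\infty$, we have
\[
t(\Rep_p^n;Z)=t\bigl(\Ch^s[B_p;\Rep_p^{n-1};Z,\ Z]\bigr).
\]
Both options on the right are configurations, so Lemma~\ref{lem:choice} applies to them.

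Let $K(n_1,\dots,n_d)$ be the tree of the configuration with blocks $\Rep_1^{n_1},\dots,\Rep_d^{n_d}$. Let $f_p$ be $h^p$ times the summary of $p;\square$. If $n_1,\dots,n_p\ge1$, then skipping $p-1$ blocks and entering the next one gives
\begin{equation}
\label{eq:step}
K(n_1,\dots,n_d)\red{f_p}K(N_1,\dots,N_{p-1},n_p-1,n_{p+1},\dots,n_d).
\end{equation}
The summary $f_p$ depends neither on the counters $n_i$ nor on the sign.

\subsection{The Diagonal Game}

We now feed the priorities of $\cA$ back to it as input. Consider the finite game with positions $(q,p)\in Q\times\{1,\dots,d\}$ that starts at $(q_0,1)$. We call $p$ the \emph{letter} of the position. A round from $(q,p)$ goes as follows.
\begin{enumerate}
\item Even picks a set $R$ with $(q,R)\in f_p$.
\item Odd picks a pair $(q',j)\in R$.
\item The round has priority $j$, and the next position is $(q',j-1)$.
\end{enumerate}
A player who cannot move loses, and infinite plays are decided by the parity condition. One player has a positional winning strategy. Fix it, and let $s$ be the sign owned by the \emph{other} player.

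\begin{lemma}
\label{lem:tame}
Let $N_p$ be finite. In a play that follows the positional strategy, the letter $p$ occurs at most $|Q|$ times in any stretch without a larger letter.
\end{lemma}
\begin{proof}
Otherwise some position $(q,p)$ repeats within the stretch. The cycle between the repetitions has largest letter $p$, and hence largest priority $p+1$. Since $N_p$ is finite, the parity of $p+1$ favors the owner of $s$. That player could beat the positional strategy by repeating the cycle forever. \qed
\end{proof}

We show that the owner of $s$ beats the positional strategy all the same. By Lemma~\ref{lem:owner} and our assumption on $\cA$, the owner has a winning strategy in the acceptance game on $K(N_1,\dots,N_d)$. The owner maintains a play that follows this strategy. Whenever the diagonal game is at $(q,p)$, this play is in state $q$ at the root of some $K(n_1,\dots,n_d)$.

The counters are updated as in (\ref{eq:step}). So $n_i$ is $N_i$ minus the number of past rounds with letter $i$ since the last round with a larger letter. By Lemma~\ref{lem:tame} all counters stay positive, and (\ref{eq:step}) applies in every round. There are two cases.
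\begin{itemize}
\item If the owner is Even, she picks the set $R$ from Lemma~\ref{lem:transfer}(a). Whichever pair Odd picks, she can extend the maintained play to have that outcome.
\item If the owner is Odd, he answers $R$ with the outcome from Lemma~\ref{lem:transfer}(b), and extends the maintained play accordingly.
\end{itemize}
The owner is thus never stuck. The priorities of the rounds are the maxima over consecutive nonempty stretches of the maintained play, which the owner wins. So the owner also wins the play of the diagonal game. This contradiction rules out $\cA$.

\begin{theorem}
\label{thm:skeleton}
No automaton with priorities in $\{2,\dots,d+1\}$ accepts $t(P)$ for exactly those closed skeletons $P$ that Even wins.
\end{theorem}

\section{Hiding Visible Loops}
\label{sec:hiding}

We return to the graphs $G(P)$. In this section programs have no \kw{while} loops and use the names $1,\dots,d,E,O,S,\kw{win},\kw{lose}$.

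\subsection{The Property}

The automaton $\cW_d$ follows the flow of control. It lets Even resolve the tests $E$ and Odd the tests $O$, and it accepts at \kw{win} and rejects at \kw{lose}. At a test $S$ it takes the \emph{true} edge if and only if the two preceding vertices were a \kw{continue} and a loop entry. It enters a state of priority $p$ after the statement $p$, and a state of priority 1 after any other vertex. It rejects at \kw{stop} and at all other tests. Its priorities thus lie in $\{1,\dots,d\}$.

Let $\cA$ be any automaton on control-flow graphs. Types, summaries and $k$ now refer to this automaton. We will encode skeletons as programs so that $\cW_d$ plays the game of the skeleton, while $\cA$ learns nothing from the labels of loops and jumps.

\subsection{Constructing the Encoding}

Call a program \emph{closed} if it has no free \kw{break} or \kw{continue} and control cannot run off its end. Let $\cT$ be the set of types of closed programs. As before, fix a decoy for each type in $\cT$ and denote it by its type. Let $T_0$ be one of them. We abbreviate
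\[
\langle Y,X\rangle=\kw{loop}\,\{(\ite{S}{Y}{X});\ \kw{break}\},
\]
and we write $\langle Y_1\cdots Y_r,X\rangle$ for $\langle Y_1,\langle Y_2,\dots\langle Y_r,X\rangle\dots\rangle\rangle$. In such a loop, $\cW_d$ executes $X$ when it arrives from outside, and $Y$ when it arrives by a backward edge.

We name the summaries of a few short fragments.
\begin{itemize}
\item $g(T)$ is the summary of a loop entry followed by a test $S$, with the terminal $T$ on its \emph{true} edge and a hole on its \emph{false} edge.
\item $z$ is the summary of a \kw{break} followed by an exit and a hole. We put $\zeta=z^k$.
\item $c$ is the summary of a \kw{continue} followed by a hole.
\end{itemize}
Apply Lemma~\ref{lem:absorb} to the semigroup generated by $\{g(T):T\in\cT\}$. Let $e$ be the idempotent, and let $u$ be a word of decoys whose generators multiply to $e$. By repeating $u$ we may assume that $k$ divides its length $|u|$. We build five gadgets.

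\begin{enumerate}
\item $\Dip=\langle u,\varepsilon\rangle$. It enters $|u|$ loops and leaves them again, so its summary is $e\zeta$.
\item $\Back=\Dip;\kw{continue}$.
\item $\Wrap(Y)=\langle Y,\Back\rangle$. Unfold this loop from its entry, and put a hole wherever its own test takes the \emph{true} edge. The resulting infinite fragment does not depend on $Y$. Let $\lambda$ be its summary, and put $\kappa=\lambda^k$. We write $\Wrap^k$ for $k$ nested applications of $\Wrap$.
\item $\Pad$ is a sequence of $k$ copies of $\Wrap^k(\varepsilon)$. Its summary is $\pi=(\kappa\zeta)^k$. By the choice of $k$,
\begin{equation}
\label{eq:pad}
\pi\pi=\kappa\pi=\pi\zeta=\pi.
\end{equation}
\item $\Tun=\bigl\langle(u\,T_0^{k-1}\,\Pad)^k,\ \Back\bigr\rangle;\Pad$. We call this gadget a \emph{tunnel}, and write $\Tun^i$ for $i$ tunnels in sequence.
\end{enumerate}

In a tunnel, $\cW_d$ descends to the innermost loop, executes $\Back$ once, and then leaves. A tunnel therefore takes a backward edge while moving forward in the program. We will see that $\cA$ cannot tell this from the start of a new iteration of a surrounding loop.

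The encoding $P^*$ of a skeleton $P$ is defined by
\begin{gather*}
\varepsilon^*=\varepsilon,\qquad \kw{break}^*=\kw{break},\qquad p^*=p;\Tun^k,\qquad (P;P')^*=P^*;P'^*,\\
\kw{win}^*=\kw{win};\kw{return},\qquad \kw{lose}^*=\kw{lose};\kw{return},\\
(\ite{X}{P}{P'})^*=\ite{X}{(\Tun^k;P^*)}{(\Tun^k;P'^*)},\\
(\kw{loop}\,\{P\})^*=\Wrap^k(\Pad;P^*;\Tun^{k-1};\Back);\Pad.
\end{gather*}
For a closed skeleton $P$, let $P^\dagger=\Tun^k;P^*;\kw{return}$.

\begin{lemma}
\label{lem:faithful}
$\cW_d$ accepts $G(P^\dagger)$ if and only if Even wins $P$.
\end{lemma}
\begin{proof}
On $\Dip$, the automaton takes all \emph{false} edges and leaves. On entering $\Wrap(Y)$ it executes $\Back$ and then starts $Y$, and after any later \kw{continue} of this loop it starts $Y$ again. So it crosses $\Pad$ and $\Tun$ along a fixed finite path, which meets no decoy and has priority 1 throughout. In an encoded loop, $\Back$ restarts the body, and a \kw{break} of the skeleton leads out of all $k$ wrappers. Hence the plays of $\cW_d$ are those of $P$, with finite stretches of priority 1 inserted. \qed
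\end{proof}

\subsection{What an Automaton Sees}

For a program $B$ without free \kw{break} or \kw{continue}, let $B[t]$ be its unfolding with the tree $t$ attached wherever control runs off its end. Call $t$ \emph{plain} if $\type(t)\in\cT$, and \emph{good} if $\Pad[t]$ is plain. If $t$ has the type of a closed program $Z$, then $B[t]$ has the type of the closed program $B;Z$. Thus
\begin{equation}
\label{eq:plain}
\text{if $t$ is plain, then so is $B[t]$.}
\end{equation}
In particular, plain trees are good. Since $\Tun$ ends with $\Pad$, it also follows that $\Tun[t]$ is plain whenever $t$ is good. Put $\tau=e\zeta c\lambda\pi$.

\begin{lemma}
\label{lem:tunnel}
If $t$ is good, then $\Tun[t]\red{\tau}t$.
\end{lemma}
\begin{proof}
On the first descent to $\Back$, cut every \emph{true} branch to a terminal. Exactly $k$ of these branches are not decoys, and they occur at nesting depths divisible by $k$. Each of them executes $\Pad$, leaves a multiple of $k$ loops, executes $\Pad$ again and reaches $t$. Since $\pi\zeta\pi=\pi$, they all have the type $T=\pi(\type(t))$. This type lies in $\cT$ because $t$ is good.

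Let $x=g(T_0)^{k-1}g(T)$. The descent followed by $\Dip$ has summary $(ex)^ke\zeta$, which equals $e\zeta$ by the choice of $e$. Next comes the \kw{continue}, which leads to the entry of the innermost loop $\Wrap(\Pad)$. From there to $t$ the summary is $\lambda\pi\zeta\pi=\lambda\pi$. The product of these summaries is $\tau$. \qed
\end{proof}

The hypothesis of this lemma needs care. The tree that follows a tunnel may jump back to loops that were entered earlier, which a closed program cannot do. Its type could therefore be missing from the decoys. The padding at the start of each encoded loop body prevents this.

\begin{lemma}
\label{lem:good}
Every tunnel that the encoding places in $P^\dagger$ is followed by a good tree.
\end{lemma}
\begin{proof}
We prove the following by induction on a part $P'$ of the skeleton. \emph{Suppose that the tree $t$ following $P'^*$ is good, and so is the tree starting at any free \kw{break} of $P'^*$. Then the tree starting at $P'^*$ is good, and so is the tree following each tunnel in it.} The lemma follows by taking $P'=P$. Indeed, the tree of \kw{return} is plain, and goodness then propagates backward through the initial $\Tun^k$.

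The claim is immediate for $\varepsilon$, \kw{break}, \kw{win} and \kw{lose}. For an atomic statement it follows from (\ref{eq:plain}) and its consequences. For a sequence, apply induction to the second part and then to the first. For a conditional, induction and the leading tunnels show that both branches are plain. Replacing them by closed programs of the same types gives a closed program, so the conditional is plain too.

It remains to treat $P'=\kw{loop}\,\{P''\}$. Let $t_1$ be the tree starting at $P'^*$, let $t_2$ start at the $\Pad$ in front of $P''^*$, and let $t_3$ start at the $\Back$ that ends the encoded body.
\begin{enumerate}
\item \emph{$t_1$ is plain.} It equals $B[\Pad[t]]$, where $B$ is the nest of $k$ wrappers. This nest has no free \kw{break} or \kw{continue}, so (\ref{eq:plain}) applies.
\item \emph{$t_2$ is plain.} We have $t_1\red{\kappa}t_2$, and $t_2$ begins with $\Pad$. Since $\kappa\pi=\pi$, the two trees have the same type. Call it $T$, and note that $\pi(T)=T$.
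\item \emph{$t_3$ is plain.} Its type is $e\zeta c\lambda(T)=\tau(T)$. Let $Z$ be a closed program of type $T$. The tree of $Z$ is good, so by Lemma~\ref{lem:tunnel} the closed program $\Tun;Z$ also has type $\tau(T)$.
\end{enumerate}
Hence the $k-1$ tunnels in front of $t_3$ are followed by good trees, and so is $P''^*$. The tree at a free \kw{break} of $P''^*$ has type $\zeta\pi(\type(t))$, and it is good because $\pi\zeta\pi=\pi$. The induction hypothesis for $P''$ now completes the proof. \qed
\end{proof}

\begin{lemma}
\label{lem:hide}
There is an automaton $\cA'$ with priorities in the same interval $J$ as $\cA$ such that, for every closed skeleton $P$, it accepts $t(P)$ if and only if $\cA$ accepts $G(P^\dagger)$.
\end{lemma}
\begin{proof}
Let $\theta=\tau^k$. For a vertex $v$ of the skeleton, let $t_v$ be the unfolding of $G(P^\dagger)$ from the copy of $v$. Consider an edge of the skeleton from $v$ to $v'$. In $P^\dagger$, control first crosses $\Tun^k$, which can be cut to summary $\theta$ by Lemmas~\ref{lem:tunnel} and~\ref{lem:good}. Before it reaches $v'$, it then crosses pieces of three kinds:
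\begin{itemize}
\item It enters an encoded loop, with summary $\kappa\pi$.
\item It leaves an encoded loop, with summary $\zeta\pi$.
\item It goes from the end of an encoded body to its beginning, with summary $\tau^{k-1}\cdot e\zeta c\lambda\pi=\theta$.
\end{itemize}
There are finitely many pieces, since every loop body of a skeleton begins with a test. The summary $\theta$ is idempotent and ends with the factor $\pi$. So by (\ref{eq:pad}), multiplying $\theta$ on the right by any of these three summaries gives $\theta$ again. Hence the subtree $t$ of $t_v$ along this edge satisfies $t\red{\theta}t_{v'}$. The same holds for the whole unfolding of $G(P^\dagger)$, with $v'$ the first vertex of the skeleton.

Thus all edges look alike to $\cA$, and we can build them into the transitions. The automaton $\cA'$ has states $(q,j)\in Q\times J$ of priority $j$. At a statement or test $a$, its transition $\delta'((q,j),a)$ is $\delta(q,a)$ with each atom $(i,r)$ replaced by
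\[
\bigvee_{R:\,(r,R)\in\theta}\ \ \bigwedge_{(q',j')\in R}\bigl(i,(q',\max\{\Omega(q),j'\})\bigr).
\]
At a final statement $a$, the transition is true if and only if $q$ belongs to the type of $a;\kw{return}$. We add an initial state of priority $\min J$, whose transition at $a$ is $\bigvee_{R:\,(q_0,R)\in\theta}\bigwedge_{(q',j')\in R}\delta'((q',j'),a)$.

The player who wins the game of $\cA$ on $G(P^\dagger)$ also wins the game of $\cA'$ on $t(P)$. This player maintains a play of $\cA$ that follows a winning strategy, copies the choices inside $\delta(q,a)$, and makes the choices in $\theta$ by Lemma~\ref{lem:transfer}. Finite plays then end in this player's favor. In an infinite play, the priorities of $\cA'$ are the maxima over consecutive stretches of the maintained play, apart from an initial stretch. So both plays have the same winner. \qed
\end{proof}

Suppose now that $\cA$ has priorities in $\{2,\dots,d+1\}$ and agrees with $\cW_d$ on the control-flow graphs of this section. By Lemmas~\ref{lem:faithful} and~\ref{lem:hide}, the automaton $\cA'$ accepts $t(P)$ exactly when Even wins $P$. This contradicts Theorem~\ref{thm:skeleton}. The intervals $\{1,\dots,d\}$ and $\{2,\dots,d+1\}$ correspond to $\Sigma_d$ and $\Pi_d$ in some order, and negation exchanges these classes. We obtain our main result.

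\begin{theorem}
\label{thm:strict}
For every $d\ge1$ there is a formula in $\Sigma_d$, over a finite set of names depending on $d$, that is equivalent to no formula in $\Pi_d$ on the labeled control-flow graphs $G(P)$, and vice versa. This holds already for programs built from atomic statements, sequencing, \kw{if}, \kw{loop}, \kw{break}, \kw{continue} and \kw{return}. In particular, no fixed alternation depth suffices on these graphs.
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

Small DAG-width and a label on every loop and jump do not bound the alternation that a specification needs. One extra edge per loop removes all of it: the property recognized by $\cW_d$ needs $d$ priorities on $G(P)$, and a single one on $G^+(P)$. We make no claim that the rewriting in Theorem~\ref{thm:collapse} is efficient, and it would be useful to know how large the rewritten formula must be.

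Our lower bound concerns loops as they are written in the program, and it uses many loops that are left in their first iteration. We do not know whether the hierarchy is strict for labeled programs that have only \kw{do}-\kw{while} loops and no jumps. We also leave open whether some other labeling with finitely many labels, computed from the shape of the graph alone, can take the place of the bypass edges.

\appendix

\section{Properties of Summaries}
\label{app:summaries}

\paragraph{Proof of Lemma~\ref{lem:compose}.}
For $R\subseteq Q\times J$ and $j\in J$, put
\[
R/j=\{(q'',j'):(q'',\max\{j,j'\})\in R\}.
\]
Let $R'$ be the set of pairs $(q',j)$ such that Even enforces $R/j$ from $q'$ in $F'$. We claim that she enforces $R$ from $q$ in $FF'$ if and only if she enforces $R'$ from $q$ in $F$.

Given a strategy for $FF'$, whenever it leads to a hole of $F$ with outcome $(q',j)$, its remainder enforces $R/j$ from $q'$. So its restriction to $F$ enforces $R'$. Conversely, she can follow a strategy that enforces $R'$ in $F$, and after an outcome $(q',j)$ switch to one that enforces $R/j$ in $F'$. This proves the claim, and with it the first statement.

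For the second statement, take a strategy that enforces $R$. If it reaches a replaced subtree in state $q'$ with largest earlier priority $j$, then its remainder enforces $R/j$ there. Even can switch to a strategy that enforces $R/j$ in the replacement. The argument is symmetric, so the summaries agree. \qed

\paragraph{Proof of Lemma~\ref{lem:transfer}.}
What remains of a winning strategy after any finite play is again winning. In (a), a play therefore reaches a terminal only in a state of its type. Plays that meet neither a hole nor a terminal are won by Even. So her strategy enforces $R$.

In (b), let Odd's strategy play against a strategy that enforces $R$. The resulting play is not won by Even, and it cannot reach a terminal in a state of its type. So it arrives at a hole with an outcome in $R$. \qed

\paragraph{Proof of Lemma~\ref{lem:absorb}.}
This is a classical fact about finite semigroups. Let $M$ be the semigroup, and choose an idempotent $e\in M$ for which $eMe$ is as small as possible. For $x\in M$, the element $f=e(xe)^k=(exe)^k$ is an idempotent in $eMe$. Thus $fMf\subseteq eMe$, and minimality gives equality. Now $f\in eMe$ gives $fe=f$, while $e\in fMf$ gives $fe=e$. Hence $f=e$. \qed

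\end{document}
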